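# Doubling, Tripling, Quadrupling: Exact Limits of Trade among AI Agents That React to Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Lu, Xu, Xu and Zheng (2026) study an economy in which human and AI agents spend fixed fractions of their currency on each other and maximize long-run utility. They find that two agents trade only if each doubles its marginal utility, and that superintelligent agents can be useless to humans. We determine how far these findings extend when spending may depend on the entire history.

We assume positive initial balances, free messages along links, and a network that stays connected when any one agent is removed. For any number $n$ of agents, we characterize exactly the long-run trade patterns of Nash equilibria. Each agent must do as well as with its initial balance alone. Its average gain from purchases must also be at least 2 plus an earth mover's distance between its suppliers and its customers. For $n\ge4$, the sharp worst-case thresholds are:

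- **2** if payments are public;
- **3** if payments are private and the network is complete;
- **4** if payments are private and agents may randomize;
- **$n$** if payments are private and strategies are deterministic.

A superintelligence that cannot double its marginal utility by any purchase remains useless in the long run in every equilibrium. Two superintelligences that prefer their own products to all human products can be useful to humans, and we give a sharp bound on the resulting trade.

## 1 Introduction

An agent that buys from an AI gives up currency that may never return. Cai et al. (2026), building on Cai et al. (2023), capture this with a Markov chain of currency flows and reach three conclusions:

- Two agents trade only if each can double its utility per dollar (their Proposition 6).
- An agent that is its own best supplier stays out of trade (their Theorem 2).
- Two "more powerful" agents do not trade with two "less capable" ones (their Theorem 6).

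These results assume that each agent fixes its spending fractions once and for all. Autonomous agents can instead watch their partners, exchange messages, and stop buying from anyone who stops buying from them. In repeated games, such threats usually let patient players realize even small gains from trade. Is the doubling condition then an artifact of fixed fractions? Can threats make a superintelligence useful?

We answer both questions with an exact description of equilibrium trade. Doubling remains necessary for all strategies and any number of agents, because a deviator keeps the currency it has collected and enjoys it forever. When payments are private, a deviator can do more: it stops paying its suppliers and keeps collecting from customers who have not yet heard. We show that the best timing of this exit is a Kantorovich potential. The extra gain needed to deter it is therefore a transport cost (Proposition 1 and Theorem 1).

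The least expected case is a ring of $n$ agents, each of whom values the next agent's product. With deterministic strategies, news of a deviation must travel around the ring, and efficient trade needs a gain of $n$. With randomization, a gain of 4 suffices for every $n$ (Theorem 2). Each agent must show its customer a fresh password that it obtains from its supplier, so the news passes through the deviator itself.

Finally, the uselessness of one self-sufficient superintelligence extends to all strategies, while the uselessness of two does not (Theorems 3 and 4).

The closest work on this economy is Cai et al. (2026). Yang et al. (2026) propose a multi-agent Markov decision framework with state-dependent policies, which includes trade between humans and AI agents.

Several of our tools come from the theory of repeated games:

- Contagious punishment is due to Kandori (1992).
- Lippert and Spagnolo (2011) study deviations that are staggered to exploit slow punishment in networks. Vilaça and Rodrigues (2013) relate the effectiveness of punishment to the distances between a player's neighbors.
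- The role of 2-connectedness appears in Renault and Tomala (1998) and Wolitzky (2015).
- Random authentication keys are standard in reliable communication (Franklin and Wright, 2000) and are used in network games, for example in arXiv:2507.10148.
- The limits of exclusion as a punishment for someone who keeps the money are in the spirit of Bulow and Rogoff (1989).

To our knowledge, the exact transport characterization and the thresholds that follow from it are new.

Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 constructs matching equilibria. Section 5 derives the thresholds and treats superintelligent agents. Section 6 concludes.

## 2 Mathematical Model

There are $n\ge2$ agents on an undirected graph $G$, and $N(j)$ denotes the neighbors of $j$. We assume that $G$ and every $G-j$ are connected. The economy of Cai et al. (2026) has the complete graph. Initial balances satisfy $x_j^0>0$ and $\sum_jx_j^0=1$. Agent $j$ receives utility $U_{ij}\ge0$ for each dollar it spends on agent $i$.

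In episode $t=0,1,\dots$, all agents move simultaneously. Agent $j$ splits its balance $x_j^t$ into payments $f_{ij}^t\ge0$ to agents $i\in N(j)\cup\{j\}$. It may also send each neighbor a message, which is a finite list of real numbers. Then
$$x_i^{t+1}=\sum_jf_{ij}^t,\qquad u_j^t=\sum_iU_{ij}f_{ij}^t .$$
The payoff of $j$ is $\liminf_T\frac1T\sum_{t<T}\mathbb E\,u_j^t$. A strategy may depend on everything the agent has observed. Fixed fractions are the special case $f_{ij}^t=P_{ij}x_j^t$.

We consider three regimes. Each comes with a distance $d_j$ on the agents other than $j$.

- **(P)** All payments are observed by everyone after each episode. Here $d_j\equiv0$.
- **(R)** An agent observes only the payments and messages it receives, and who sent them. Agents may randomize privately. Here $d_j$ is the distance in $G$.
- **(D)** Observations are as in (R), but equilibrium strategies are deterministic. Here $d_j$ is the distance in $G-j$.

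### 2.1 Trade patterns and their transport cost

A *trade pattern* is a nonnegative matrix $F$, supported on the links and the diagonal, whose entries sum to 1 and satisfy $\sum_iF_{ij}=\sum_iF_{ji}$ for every $j$. We write
$$x_j=\sum_iF_{ij},\qquad s_j=\sum_{i\ne j}F_{ij}=\sum_{i\neq j}F_{ji},\qquad V_j(F)=\sum_iU_{ij}F_{ij}.$$

A *long-run pattern* of a strategy profile is a limit point of $\frac1T\sum_{t<T}\mathbb E f^t$. It is a trade pattern because the changes in balances telescope. We call $F$ *sustainable* if it is a long-run pattern of some Nash equilibrium.

Agent $j$ spends $F_{ij}$ at neighbor $i$ and earns $F_{ji}$ from it. Let $W_j(F)$ be the least cost of transporting the masses $(F_{ij})_{i\in N(j)}$ onto the masses $(F_{ji})_{i\in N(j)}$, where moving one unit from $i$ to $l$ costs $d_j(i,l)$.

Call a vector $\varphi=(\varphi_i)_{i\ne j}$ *Lipschitz* if $|\varphi_i-\varphi_l|\le d_j(i,l)$ for all $i,l$. Kantorovich–Rubinstein duality (Villani, 2009) gives
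$$W_j(F)=\max_{\varphi\text{ Lipschitz}}\ \sum_{i\in N(j)}\varphi_i\,(F_{ji}-F_{ij}).\tag{1}$$
The maximum is unchanged if the Lipschitz condition is imposed only on $N(j)$.

The maximum is attained at an integer vector. Indeed, for $\theta$ uniform in $[0,1)$, the vector $\lfloor\varphi+\theta\rfloor$ is Lipschitz and has mean $\varphi$. Adding a constant to $\varphi$ does not change the sum.

The *exit balance* of agent $j$ is
$$C_j(F)=\max\{x_j^0,\ x_j+s_j+W_j(F)\}.$$

## 3 A Lower Bound on the Gains Needed for Trade

Fix an agent $j$ and a sequence of payments $(f^t)$. For a vector $\sigma=(\sigma_i)_{i\ne j}$ of positive integers, define
$$B(\sigma)=x_j^0+\sum_{i\in N(j)}\Big(\sum_{t<\sigma_i}f_{ji}^t-\sum_{t<\sigma_i-1}f_{ij}^t\Big).\tag{2}$$
This is what $j$ holds if each neighbor $i$ stops paying in episode $\sigma_i$ and $j$ stops paying $i$ one episode earlier. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and we identify an integer with a constant vector.

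**Proposition 1.** *In each regime, every sustainable $F$ satisfies $V_j(F)\ge U_{jj}C_j(F)$ for all $j$.*

*Proof.* Let $(f^t)$ be the equilibrium play, and let $v_j\le V_j(F)$ be the payoff of $j$. Never paying anyone else guarantees $U_{jj}x_j^0$. For the other term in $C_j$, we first show that
$$v_j\ge U_{jj}\,\mathbb E B(\sigma)\quad\text{for every Lipschitz vector $\sigma$ of positive integers.}\tag{3}$$

Consider the following deviation $D(\sigma)$. In episodes $t<\sigma_i-1$, agent $j$ sends neighbor $i$ the payment and message it would have sent in the equilibrium play. Afterwards it sends $i$ nothing. It spends all remaining currency on itself. We use the same random choices in both plays.

As long as $j$ can carry out this plan, every $i\neq j$ acts as in the equilibrium play in all episodes $t<\sigma_i$. In (P), $\sigma$ is constant and this is immediate. In (R) and (D), we use induction on $t$. The action of $i$ depends on what it received in episodes $u\le\sigma_i-2$. In those episodes, what it received from $j$ is unchanged by construction. What it received from any other neighbor $l$ is unchanged because $u<\sigma_i-1\le\sigma_l$.

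Hence, from episode $\max\sigma$ on, $j$ holds at least $B(\sigma)$ and spends it on itself. It remains to check that $j$ has the information and the currency to follow the plan.

*Regime (P).* Agent $j$ follows its equilibrium strategy and then stops paying everyone at once. This is always possible.

*Regime (R).* Let $m=\min_{i\in N(j)}\sigma_i$. Any two neighbors of $j$ are within distance 2 in $G$, so $j$ has to send something only in episodes $t\le m$. Everything it receives before episode $m$ is unchanged, and it has paid out no more than in equilibrium. So it can compute and afford these actions.

*Regime (D).* Agent $j$ knows the whole equilibrium play, but it might run out of currency. Among the Lipschitz vectors $\sigma\vee a$ with $1\le a\le\max\sigma$, let $\rho$ maximize $B$. Then $B(\rho)\ge B(\sigma)$, and it suffices to show that $D(\rho)$ is affordable.

Since $B$ is a sum of functions of single coordinates,
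$$B(\rho\wedge a)+B(\rho\vee a)=B(\rho)+B(a).$$
For $a\le\max\sigma$, maximality gives $B(\rho\vee a)\le B(\rho)$, and so $B(\rho\wedge a)\ge B(a)$.

A payment is due in episode $t$ only if $t+2\le\max\sigma$. Suppose the plan was followed before episode $t$, and put $I=\sum_{i\in N(j)}(f_{ji}^t+f_{ji}^{t+1})$. The currency left after making the payments of episode $t$ is at least
$$x_j^0+\sum_{i\in N(j)}\Big(\sum_{u<\rho_i\wedge t}f_{ji}^u-\sum_{u<(\rho_i-1)\wedge(t+1)}f_{ij}^u\Big)\ \ge\ B(\rho\wedge(t+2))-I\ \ge\ B(t+2)-I\ =\ f_{jj}^t\ \ge\ 0 .$$
This proves (3) in all three regimes.

Now take an integer maximizer $\varphi$ of (1) with $\min\varphi=1$. For every $t\ge0$,
$$B(\varphi+t)=x_j^t+\sum_{i\in N(j)}\Big(\sum_{u=0}^{\varphi_i-1}f_{ji}^{t+u}-\sum_{u=0}^{\varphi_i-2}f_{ij}^{t+u}\Big).$$
Average (3) over $t<T$, and let $T\to\infty$ along the subsequence that defines $F$. A fixed shift of time does not change the limit. The average of $\mathbb EB(\varphi+t)$ therefore tends to
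$$x_j+\sum_{i\in N(j)}\big(\varphi_iF_{ji}-(\varphi_i-1)F_{ij}\big)=x_j+s_j+W_j(F).\qquad\blacksquare$$

**Remarks:** The deviation with constant $\sigma$ uses only the fact that moves are simultaneous. Hence the inequality
$$\sum_{i\ne j}U_{ij}F_{ij}\ \ge\ 2\,U_{jj}\,s_j\tag{4}$$
holds in every equilibrium, whatever the agents observe about the past. For two agents, it is the doubling condition of Cai et al. (2026).

## 4 Equilibria for Any Number of Agents

### 4.1 Reaching the stationary balances

Fix a trade pattern $F$ and put $c_j=\max\{x_j^0,x_j\}>0$. We must first move the currency from $x^0$ to $x$ without letting any intermediary hold too much.

**Proposition 2.** *A finite sequence of single transfers along links leads from $x^0$ to $x$ and keeps the balance of every agent $j$ in $[0,c_j]$.*

*Proof.* Suppose that the current vector $y$ lies coordinatewise between $x^0$ and $x$, and that $y\ne x$. Choose $p$ and $q$ with $y_p>x_p$ and $y_q<x_q$, and let
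$$\theta=\min\{y_p-x_p,\ x_q-y_q,\ \tfrac12\min_kc_k\}.$$
Send $\theta$ once over each link of a path from $p$ to $q$.

An interior agent $k$ pays before it receives if $y_k\ge\theta$. Otherwise it receives first, and then $y_k+\theta\le c_k$. These requirements only order consecutive links of a path, so some ordering of the links meets all of them.

Each round either fixes another coordinate or lowers $\|y-x\|_1$ by $\min_kc_k$. Hence the process ends. ∎

The *schedule* makes these transfers in episodes $n,2n,\dots,Kn$, where we take $K\ge1$ by allowing a zero transfer. It prescribes $f^t=F$ for all $t\ge t_0:=(K+1)n$. All other currency is spent on self-production.

### 4.2 Nash equilibrium

Every agent starts *active*. An active agent makes its scheduled payments. A *stopped* agent pays only itself, sends no messages, and stays stopped. An agent that has itself deviated is stopped. The other reasons for stopping depend on the regime.

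**Regime (P).** Everyone stops after an episode in which any payment differed from the schedule.

**Regime (D).** An active agent sends "ok" to all neighbors in every episode. It stops after an episode in which some neighbor's payment to it differed from the schedule, or an expected message was missing.

**Regime (R).** We add passwords to the rules of (D). For each agent $k$ and each ordered pair $(i,l)$ of distinct neighbors of $k$, fix a path from $i$ to $l$ in $G-k$. For every $t\ge n$:

1. In episode $t-n$, agent $i$ draws an independent uniform number $z^t_{ikl}\in[0,1]$. It is forwarded along the path at one link per episode, and reaches $l$ before episode $t$.
2. In episode $t$, agent $i$ sends the number to $k$.
3. In episode $t+1$, agent $k$ sends it to $l$. If the two copies held by $l$ differ, $l$ is stopped from episode $t+2$.

Only active agents perform these steps. An active agent has received all its scheduled payments, so it can afford its own. If nobody deviates, the schedule is followed forever.

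**Proposition 3.** *Let $j$ use any strategy while the others follow these rules, and let $\sigma_i$ be the first episode in which $i\neq j$ is stopped. Almost surely, either all $\sigma_i$ are infinite, or all are finite and $\max\sigma-\min\sigma\le n-2$. In the latter case, if $\min\sigma\ge n$, then $|\sigma_i-\sigma_l|\le d_j(i,l)$ for all $i,l\in N(j)$.*

*Proof.* In (P), all $\sigma_i$ are equal. In (D) and (R), the silence of a stopped agent stops its neighbors one episode later. So $|\sigma_i-\sigma_l|$ is at most the distance between $i$ and $l$ in the connected graph $G-j$. This proves everything except the last claim in (R). For that claim it suffices to show that, for distinct $i,l\in N(j)$ and $t\ge n$,
$$\Pr(\sigma_i=t,\ \sigma_l>t+2)=0.\tag{5}$$

Let $z=z^t_{ijl}$. If $l$ is active in episode $t+2$, then no agent on the path was stopped when it had to forward $z$. So $l$ holds the true value of $z$, and $j$ must have sent this value in episode $t+1$.

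Before the comparison at the end of episode $t+1$, the value of $z$ is used in only two ways. It is copied along a path that avoids $j$, and it is sent to $j$ in episode $t$ if $i$ is then active. On the event $\{\sigma_i=t\}$, the second use does not occur. Thus this event, and the message of $j$ on this event, are determined by random choices independent of $z$. The message equals $z$ with probability zero. ∎

**Theorem 1.** *In each of the regimes (P), (R) and (D), a trade pattern $F$ is sustainable if and only if*
$$V_j(F)\ \ge\ U_{jj}\max\{x_j^0,\ x_j+s_j+W_j(F)\}\qquad\text{for every }j.\tag{6}$$
*When (6) holds, there is an equilibrium whose payments equal $F$ from some episode on. In (P), it can be chosen subgame perfect and without messages.*

*Proof.* Necessity is Proposition 1. For sufficiency, use the rules above and let $j$ deviate. If nobody else ever stops, then all payments follow the schedule, and $j$ earns $V_j(F)$.

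Otherwise, let $\sigma$ be as in Proposition 3. Neighbor $i$ pays $j$ the scheduled amounts before episode $\sigma_i$, and nothing afterwards. Agent $j$ must have paid $i$ the scheduled amounts before episode $\sigma_i-1$. So in episode $\max\sigma$, agent $j$ holds at most $B(\sigma)$, where (2) is evaluated on the schedule.

From then on $j$ has no income from others, and its further purchases from others total at most one dollar. Its long-run average utility is therefore at most $U_{jj}B(\sigma)$. We show that $B(\sigma)\le C_j(F)$. Put $a=\min\sigma-1$.

*Case 1: $a\le Kn$.* The episodes $a,\dots,\max\sigma-1$ number at most $n-1$. They precede $t_0$ and contain at most one transfer. Hence $B(\sigma)$ is at most the scheduled balance of $j$ in episode $a$, plus that transfer if it is paid to $j$. By Proposition 2, $B(\sigma)\le c_j\le C_j(F)$.

*Case 2: $a>Kn$.* Let $\rho=\sigma\vee(t_0+1)$. No currency changes hands in episodes $Kn+1,\dots,t_0-1$, so $B(\sigma)\le B(\rho)$. By Proposition 3, $\rho$ is almost surely Lipschitz on $N(j)$. By (1),
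$$B(\rho)=x_j+\sum_{i\in N(j)}\big((\rho_i-t_0)F_{ji}-(\rho_i-1-t_0)F_{ij}\big)\le x_j+s_j+W_j(F).$$

By (6), the limit superior of the average utility of $j$ is almost surely at most $V_j(F)$. Utilities are bounded, so the same holds for expected averages. Hence the profile is a Nash equilibrium.

In (P), the same argument applies in every subgame on the schedule. Off the schedule nobody pays anyone else, which is an equilibrium from any balances. ∎

**Remarks:** With the transport plans as extra variables, (6) is a system of polynomially many linear constraints. The largest long-run utility that given AI agents can supply to given humans is therefore the value of a linear program.

### 4.3 Removing messages and allowing discounting

The model of Cai et al. (2026) has no messages. Away from the boundary of (6), the last digits of the payments can replace them.

**Proposition 4.** *Suppose that all inequalities (6) are strict and $F_{jj}>0$ for all $j$. Then $F$ is sustainable in the same regime even if messages are forbidden.*

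*Proof.* Only (R) and (D) need an argument. Use passwords of $b$ bits. The probability in (5) becomes at most $2^{-b}\Pr(\sigma_i=t)$. Let $\pi$ be the probability that some agent other than the deviator stops. The conclusion of Proposition 3 then fails with probability at most $n^22^{-b}\pi$. Messages now come from a finite set, which we number $1,\dots,L$.

Let $r=\frac12\min_j\min\{x_j^0,F_{jj}\}$. Apply the construction of Proposition 2 to $x^0-r$ and $x-r$. Every scheduled payment of an agent to itself is then at least $r$.

Fix $0<\eta<r/(2n)$. To send message $m$ in episode $t$, an agent adds a surcharge $\eta2^{-t}m/L$ to its scheduled payment. It also refunds the surcharge it received over that link in the previous episode. The recipient decodes $m$, and stops if the payment is not of this form. In particular, a zero payment acts as silence.

The reserve $r$ makes these payments affordable. Because of the refunds, all payments converge to $F$ whenever nobody stops. Surcharges and refunds add at most $4n\eta$ to the final balance of a deviator, and no balance exceeds 1. A deviator thus earns at most
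$$(1-\pi)V_j(F)+\pi\,U_{jj}\big(C_j(F)+4n\eta+n^22^{-b}\big).$$
This is at most $V_j(F)$ when $b$ is large and $\eta$ is small. ∎

The characterization is also stable under discounting. Here messages are allowed again.

**Proposition 5.** *Let the payoffs be $(1-\delta)\sum_t\delta^t\,\mathbb Eu_j^t$ with $0<\delta<1$.*

*(a) Every long-run pattern of a Nash equilibrium satisfies $V_j(F)\ge\delta^{n-1}U_{jj}\,(x_j+s_j+W_j(F))$.*

*(b) If all inequalities (6) are strict, the profile of Section 4.2 is a Nash equilibrium for all $\delta$ close to 1.*

*Proof.* (a) The deviation used for $\varphi+t$ in Proposition 1 changes nothing before episode $t$. From episode $t+n-1$ on, it leaves $j$ with at least $B(\varphi+t)$. Hence
$$(1-\delta)\sum_{k\ge0}\delta^k\,\mathbb Eu_j^{t+k}\ \ge\ \delta^{n-1}U_{jj}\,\mathbb EB(\varphi+t).$$
Now average over $t$ as before.

(b) If nobody else stops, all payments follow the schedule. Otherwise they follow it before episode $a=\min\sigma-1$, and all others have stopped by episode $a+n-1$. From episode $a$, the normalized continuation utility of the deviator is almost surely at most
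$$n(1-\delta)\max_iU_{ij}+U_{jj}C_j(F).$$
The schedule gives at least $\delta^{t_0}V_j(F)$, which is larger for $\delta$ close to 1. ∎

## 5 Sharp Thresholds and Superintelligent Agents

Assume from now on that all $U_{jj}>0$. If $s_j>0$, the *average gain* of $j$ is
$$g_j=\frac{\sum_{i\ne j}U_{ij}F_{ij}}{U_{jj}\,s_j}.$$
The second requirement in (6) then reads $g_j\ge2+W_j(F)/s_j$.

| Scenario | Regime | Network | Sharp threshold $\kappa$ |
|---|---|---|---|
| 1 | (P) | any | $2$ |
| 2 | (R) or (D) | complete | $3$ |
| 3 | (R) | any | $4$ |
| 4 | (D) | any | $n$ |

*Table 1: The average gain needed in the worst case. Networks satisfy the assumption of Section 2.*

**Theorem 2.** *Let $n\ge4$. In each scenario of Table 1, $F$ is sustainable if $V_j(F)\ge U_{jj}x_j^0$ for all $j$ and $g_j\ge\kappa$ whenever $s_j>0$. None of the four values of $\kappa$ can be lowered.*

*Proof.* In the four scenarios, two neighbors of $j$ are at $d_j$-distance at most $0$, $1$, $2$ and $n-2$, respectively. Thus $W_j(F)\le(\kappa-2)s_j$, and Theorem 1 applies.

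For sharpness, index the agents modulo $n$. Let $x_j^0=1/n$, $U_{jj}=1$ and $U_{j+1,j}=g>1$, with all other utilities zero. The unique pattern of maximum total utility has $F_{j+1,j}=1/n$ for all $j$. It satisfies
$$V_j=\frac gn,\qquad x_j=s_j=\frac1n,\qquad W_j=\frac{d_j(j+1,j-1)}{n}.$$
Take $G$ complete in Scenario 2, and take $G$ to be the ring otherwise. Then $d_j(j+1,j-1)=\kappa-2$, so this pattern is sustainable exactly when $g\ge\kappa$. ∎

**Remarks:** On a large ring with fixed $g\ge4$, randomization raises the best total utility by a factor of nearly two or more. In (R), total utility $g$ is attained. In (D), let $\alpha$ and $\beta$ be the total forward and backward flows. The net flow is the same on every link, so $\sum_jW_j=(n-2)|\alpha-\beta|$. Summing (6) gives $(n-2)|\alpha-\beta|\le g\alpha\le g$. Total utility is therefore
$$g\alpha+(1-\alpha-\beta)\ \le\ \frac g2+\frac{g^2}{2(n-2)}.$$

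We now turn to superintelligence. Divide the agents into a set $A$ of AI agents and a set $H$ of humans. Let $Y=\sum_{a\in A,\,h\in H}F_{ah}$ be the currency that humans spend on AI products per episode.

**Theorem 3.** *The following hold for every long-run pattern of every Nash equilibrium, whatever the agents observe about the past.*

*(a) If $U_{ij}<2U_{jj}$ for all $i\ne j$, then $j$ neither buys from nor sells to any other agent.*

*(b) Let $0\le\gamma<2\le g$. Suppose that every $a\in A$ has $U_{ha}\le\gamma U_{aa}$ for all $h\in H$, and $U_{a'a}\le gU_{aa}$ for all $a'\in A$. Then*
$$Y\le\frac{g-2}{2g-2-\gamma}.$$

*Proof.* Under the assumption of (a), inequality (4) forces $s_j=0$.

For (b), let $X$ be the total flow between distinct AI agents. By flow balance, the AI agents spend exactly $Y$ on humans, so $X+2Y\le1$. Divide (4) by $U_{aa}$ and sum over $a\in A$. This gives
$$(2-\gamma)Y\le(g-2)X\le(g-2)(1-2Y),$$
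which rearranges to the claim. ∎

Part (a) extends the isolation result of Cai et al. (2026, Theorem 2) to all strategies, and weakens its hypothesis by a factor of 2. Theorem 2 shows that this factor is the best possible. By part (b), AI agents that cannot double their marginal utility with human products remain useless as a group unless some AI can more than double it with another AI's product.

### 5.1 An example where two superintelligences serve humans

**Theorem 4.** *For every $g>2$ and $0\le\gamma<1$, there is an economy with two AI agents and two humans on the complete graph with the following properties.*

1. *Every buyer strictly prefers each AI product to each human product, as in Theorem 6 of Cai et al. (2026).*
2. *The assumptions of Theorem 3(b) hold, and its positive bound on $Y$ is attained by an equilibrium in each of (P), (R) and (D).*

*Proof.* Put $Y=(g-2)/(2g-2-\gamma)\in(0,\frac12)$ and $X=1-2Y$. Choose any $M\ge\max\{2,1/(2Y)\}$. Agents 1 and 2 are AI agents, Agents 3 and 4 are humans, and all initial balances are $1/4$. Take
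$$U=\begin{pmatrix}1&g&M&M\\ g&1&M&M\\ \gamma&\gamma&1&1\\ \gamma&\gamma&1&1\end{pmatrix},\qquad F=\frac12\begin{pmatrix}0&X&Y&0\\ X&0&0&Y\\ Y&0&0&0\\ 0&Y&0&0\end{pmatrix}.$$
The first property is visible in the columns of $U$. Since $F$ is symmetric, $W_j(F)=0$ in every regime.

For an AI agent, the identity $(g-2)X=(2-\gamma)Y$ gives
$$V_j=\frac{gX+\gamma Y}2=X+Y=x_j+s_j>\frac14 .$$
For a human, $V_j=MY/2\ge\max\{Y,\frac14\}=C_j(F)$. By Theorem 1, $F$ is sustainable. ∎

For instance, let $g=4$ and $\gamma=0$, so that human products are worthless to both AI agents. Each human then obtains utility $M/6$ per episode, for arbitrarily large $M$, compared with $1/4$ on its own. Each AI keeps buying from a human because its trade with the other AI would otherwise end.

## 6 Conclusions and Future Directions

Allowing agents to react to history does not remove the doubling condition of Cai et al. (2026). Together with the initial-balance constraint, doubling on average is exactly what equilibrium requires when payments are public. Private payments add a transport cost, and randomization keeps the total threshold at or below 4. One self-sufficient superintelligence stays useless under all strategies. The corresponding statement for two superintelligences depends on the restriction to fixed fractions.

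Several questions remain. With private payments we have used Nash equilibrium, and we have not shown that spreading an alarm is sequentially rational. The equilibria of Theorem 4 guard only against unilateral deviations, so it is natural to ask what survives when AI agents can renegotiate with each other. Networks with a cut vertex need further constraints, since that agent can cheat one side without the other side learning of it. Finally, Proposition 5 concerns long-run trade under discounting, and leaves open how much temporary trade is possible.
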